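\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{An agent-wise turnpike property with sharp rate for interacting agent systems in discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the explicit Euler discretization of a quadratic tracking problem for $N$ interacting agents, each of which is controlled. For bounded interaction kernels, Gugat, Herty, Liu and Segala bounded the averaged cost after time $t$ by $C/t$. We prove that along every optimal solution the state and the control of each single agent approach their static values exponentially, and we determine the best possible rate. The rate is explicit and tends to $\gamma^{-1/2}$ as the step size $h$ tends to zero, where $\gamma$ is the control weight. For initial positions in an arbitrary fixed ball, the constant is independent of $N$, of the horizon and of $h\in(0,1]$. The kernel has to satisfy a local Lipschitz-type condition and to be either bounded or attractive of power-law type at large distances, such as $|x-y|^q$ with any $q>0$. For other smooth kernels the estimate can fail, even for arbitrarily small data.
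\end{abstract}

\section{Introduction}

Systems of many interacting agents describe opinion formation, swarming and other collective phenomena, see \cite{BDT}. Steering such a system to a prescribed configuration leads to optimal control problems whose dimension grows with the population \cite{AHP,CFPT}. A turnpike theorem states that, after a transient, the solution of such a problem is close to that of a much simpler static problem. For large populations this is useful only if the length of the transient does not grow with the number of agents or under refinement of the time grid.

We consider agents with states $\psi_k(t)\in\R^d$, $k=1,\dots,N$, governed by
\begin{equation}\label{ode}
\frac{d}{dt}\psi_k=\frac1N\sum_{l=1}^N P(\psi_k,\psi_l)(\psi_l-\psi_k)+u_k,\qquad \psi_k(0)=\psi_k^0,
\end{equation}
with a scalar interaction kernel $P$. Given a target $\bar\psi\in\R^d$ and a weight $\gamma>0$, the controls minimize
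\begin{equation}\label{costc}
\int_0^T\frac1N\sum_{k=1}^N\big(|\psi_k-\bar\psi|^2+\gamma|u_k|^2\big)\,dt .
\end{equation}

The turnpike property with interior decay \cite{Gugat} was proved for agent systems in continuous time by Gugat, Herty and Segala \cite{GHS}. Our starting point is its discrete counterpart, due to Gugat, Herty, Liu and Segala \cite{GHLS}. For the explicit Euler scheme and bounded $C^1$ kernels, they show that the averaged cost after time $t$ is $O(1/t)$, uniformly in $N$ and in the step size. Cassini and Segala \cite{CS} treat noise and exponential integrators, again with bounded kernels and interior decay.

The closest exponential result is due to Herty and Zhou \cite{HZ}; see also \cite{HZ2}. They work in continuous time, with globally Lipschitz forces, Lipschitz feedback controls and more general costs. They obtain exponential decay of the mean square over the agents, uniformly in $N$, at a rate produced by an iteration argument. Bonnet-Weill, Colombo, Shishmintsev and Tr\'elat \cite{BCST} prove exponential turnpike theorems for smooth mean-field problems by linearization, in $L^2$ and in the quadratic Wasserstein space. Linear-quadratic problems and displacement monotone games with many players are studied in \cite{BJ,CZ}. For a fixed system, general exponential turnpike theorems are given in \cite{DGSW,TZ,EGPZ}.

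We improve the theorem of \cite{GHLS} in three respects, none of which follows from the estimate of \cite{HZ}. We assume a local regularity condition and one of two growth conditions on $P$, stated in Section~\ref{sec2}, and we take the initial positions in a fixed ball of any size.
\begin{itemize}
\item The estimate holds for the state and control of \emph{each agent}, uniformly in $N$. A mean-square estimate controls a single agent only up to a factor $\sqrt N$.
\item The exponential rate is \emph{explicit and optimal} for every admissible kernel and every step size $h\le1$. Its limit as $h\to0$ is $\gamma^{-1/2}$, whatever the kernel.
\item The kernel may have \emph{polynomial growth} of any order, provided that its leading part is symmetric, translation invariant and attractive. This covers the kernels $|x-y|^2$ and $|x-y|$ of the simulations in \cite{GHLS}, which are excluded by the hypotheses of \cite{GHLS,CS,HZ}.
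\end{itemize}
Neither convexity of the problem nor uniqueness of its solution is assumed. The third point is the most delicate one. For superlinear forces the explicit Euler scheme is unstable far from the origin \cite{HJK}, and one diverging particle can spoil all the others \cite{RES}. For large $N$ it costs very little to send one agent into the unstable region, so we have to show that doing so is never optimal.

Section~\ref{sec2} contains the discrete problem and the main theorem. The proof in Section~\ref{sec3} rests on a cheap control condition for a single agent, a confinement property, and a Riccati decoupling. Section~\ref{sec4} treats the limit $h\to0^+$. Examples and a counterexample are given in Section~\ref{sec5}.

\section{The discrete-time optimal control problem}\label{sec2}

We write $|\cdot|$ for the Euclidean norm and $B_r\subset\R^d$ for the closed ball of radius $r$ about the origin. For $z=(z_1,\dots,z_N)$ we set
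\[
\av z=\frac1N\sum_{k=1}^Nz_k,\qquad \|z\|=\av{|z|^2}^{1/2}.
\]
We use the deviations $x_k=\psi_k-\bar\psi$ and the forces
\[
\Phi(\xi,\eta)=P(\bar\psi+\xi,\bar\psi+\eta)(\eta-\xi),\qquad F_k(x)=\frac1N\sum_{l=1}^N\Phi(x_k,x_l).
\]
Let $0<h\le1$ and $T=Mh$. The problem $Q(N,M,h,x^0)$ of \cite{GHLS} is to minimize
\begin{equation}\label{cost}
J=\sum_{i=0}^{M-1}h\big(\|x^i\|^2+\gamma\|u^i\|^2\big)
\end{equation}
for given $x^0$, subject to
\begin{equation}\label{dyn}
x^{i+1}=x^i+h\big(F(x^i)+u^i\big),\qquad i=0,\dots,M-1 .
\end{equation}
An \emph{optimal pair} $(x,u)$ is a global minimizer. One exists if $\Phi$ is continuous, since $J$ is then continuous and coercive in $u$. Every path starting at $x^0$ is generated by exactly one control, so competitors can be defined through their paths. As $x^M$ does not enter \eqref{cost}, optimal pairs have $u^{M-1}=0$. The individual and averaged remaining costs are
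\[
E_k^i=\sum_{j=i}^{M-1}h\big(|x_k^j|^2+\gamma|u_k^j|^2\big),\qquad E^i=\frac1N\sum_{k=1}^NE_k^i .
\]
Changing an optimal path after step $i$ cannot decrease $E^i$. This is the dynamic programming principle.

The \emph{static problem} is to minimize $\|x\|^2+\gamma\|u\|^2$ subject to $F(x)+u=0$. Its solution is $(x,u)=(0,0)$, that is, all agents rest at $\bar\psi$ without control.

We now state the assumptions on the kernel. Lipschitz constants in $(\xi,\eta)$ refer to the norm $|\xi|+|\eta|$. Put
\[
p=P(\bar\psi,\bar\psi),\qquad \Psi(\xi,\eta)=\Phi(\xi,\eta)-p(\eta-\xi).
\]
\begin{itemize}
\item[(A1)] \emph{Local regularity.} There are $\alpha\in(0,1]$ and constants $L_R$, $R>0$, such that $\Psi$ has Lipschitz constant at most $L_Rr^\alpha$ on $B_r\times B_r$ whenever $0<r\le R$.
\item[(A2)] \emph{Bounded kernel.} $|P|\le K$ on $\R^d\times\R^d$.
\item[(A3)] \emph{Polynomial attraction.} There are $q,b,K>0$ such that $\Phi(\xi,\eta)=\hat\Phi(\xi,\eta)-\phi(\xi-\eta)$, where $\hat\Phi$ is globally $K$-Lipschitz, $\phi$ is odd, and for all $z,z'\in\R^d$
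\begin{align*}
(\phi(z)-\phi(z'))\cdot(z-z')&\ge b\,(1+|z|+|z'|)^q|z-z'|^2,\\
|\phi(z)-\phi(z')|&\le K(1+|z|+|z'|)^q|z-z'| .
\end{align*}
\end{itemize}
Every locally Lipschitz $P$ satisfies (A1) with $\alpha=1$. Hence the bounded $C^1$ kernels of \cite{GHLS} satisfy (A1) and (A2).\footnote{The hypothesis is printed in the arXiv version of \cite{GHLS} as $\|P\|_\infty\le0$. The proofs there use $\|P\|_\infty<\infty$, and we read it in this way.} Monotonicity conditions like the one in (A3) are familiar from granular media equations \cite{CMV}.

To define the rate, let $\rho(a)$, for $a\in\R$, be the unique root in $[0,1)$ of
\begin{equation}\label{root}
|a|\rho^2-\Big(1+a^2+\frac{h^2}\gamma\Big)\rho+|a|=0,
\end{equation}
and set
\[
\rho_h=\max\{\rho(1),\rho(1-hp)\},\qquad D_k=|x_k^0|+\|x^0\| .
\]

\begin{definition}\label{def}
The problems $Q$ have the \emph{agent-wise turnpike property with factor $\rho_h$} if for every $R>0$ there is a constant $C$ with the following property. For all $N,M\ge1$, $h\in(0,1]$ and $x^0\in B_R^N$, every optimal pair of $Q(N,M,h,x^0)$ satisfies
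\begin{equation}\label{main}
|x_k^i|+|u_k^i|\le C\rho_h^{\,i}\,D_k,\qquad 1\le k\le N,\quad 0\le i\le M-1 .
\end{equation}
\end{definition}

The following theorem is our main result. Its proof is completed in Section~\ref{sec:proof}.

\begin{theorem}\label{thm}
Let $\gamma>0$.
\begin{itemize}
\item[(i)] Assume only {\rm(A2)}. There are $C,\kappa>0$, depending only on $K$ and $\gamma$, such that for all $N$, $M$, $h\in(0,1]$ and all initial data every optimal pair satisfies
\begin{equation}\label{rough}
|x_k^i|^2+E_k^i+E^i\le Ce^{-2\kappa ih}D_k^2,\qquad 1\le k\le N,\quad 0\le i\le M-1 .
\end{equation}
\item[(ii)] Assume {\rm(A1)} and one of {\rm(A2)}, {\rm(A3)}. Then the problems $Q$ have the agent-wise turnpike property with factor $\rho_h$. The constant depends only on $R$, $\gamma$, $p$ and the constants in the assumptions.
\item[(iii)] Under the assumptions of {\rm(ii)}, the factor $\rho_h$ is optimal. For all $N\ge2$, $h\in(0,1]$ and $R>0$ there is $x^0\in B_R^N\setminus\{0\}$ such that, for every $M$, every optimal pair satisfies
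\[
\max_k|x_k^i|\ge\tfrac12\,\rho_h^{\,i}\max_k|x_k^0|,\qquad 0\le i\le M-1 .
\]
\end{itemize}
\end{theorem}

The proof of interior decay in \cite{GHLS} gives $E^n\le C\|x^0\|^2/(nh)$, where $n$ is a fixed fraction of $M$. Since $\av{D^2}\le4\|x^0\|^2$, part (i) replaces $1/(nh)$ by $e^{-2\kappa nh}$ for all data. Part (ii) replaces it by $\rho_h^{2n}$ for data in a fixed ball.

\section{The agent-wise turnpike property}\label{sec3}

In this section $(x,u)$ is an optimal pair, except in Lemma~\ref{lem:lin}. The letter $C$ denotes positive constants that may change from line to line. They never depend on $N$, $M$, $h$, the agent, the time index or the optimal pair. Quantities belonging to a competitor carry a tilde.

\subsection{The cheap control condition for a single agent}

Let $B$ be a closed ball about the origin, or $\R^d$, and suppose that
\begin{equation}\label{lin}
|\Phi(\xi,\eta)|\le\bar K|\xi-\eta|\qquad\text{for }\xi,\eta\in B .
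\end{equation}
In this subsection constants depend only on $\bar K$ and $\gamma$. Part (a) of the next lemma is the cheap control inequality of \cite{GHS,GHLS}. In part (b) we apply their feedback to one agent and keep all other agents on their optimal paths.

\begin{lemma}\label{lem:cheap}
There are constants $C_0\ge1$ and $C_1\ge2C_0$ such that for $0\le i\le M-1$:
\begin{itemize}
\item[(a)] if $x^i\in B^N$, then $E^i\le C_0\|x^i\|^2$;
\item[(b)] if $x^j\in B^N$ for all $j\le M-1$, then $E_k^i\le C_1(|x_k^i|^2+E^i)$ for all $k$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $j\ge i$ take $\tilde x^j=(1-h)^{j-i}x^i$. Then $\tilde u^j=-\tilde x^j-F(\tilde x^j)$ and $\|F(\tilde x^j)\|\le2\bar K\|\tilde x^j\|$. Since $\sum_{n\ge0}h(1-h)^{2n}\le1$, the claim holds with $C_0=1+\gamma(1+2\bar K)^2$.

(b) For $j\ge i$ take $\tilde x_k^j=(1-h)^{j-i}x_k^i$, and $\tilde x_l^j=x_l^j$ for $l\ne k$. Then $|\tilde u_k^j|\le(1+\bar K)|\tilde x_k^j|+\bar K\|x^j\|$, so that
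\[
\tilde E_k^i\le C(|x_k^i|^2+E^i).
\]
For $l\ne k$ we have $\tilde u_l^j=u_l^j+\delta_l^j/N$, where
\[
\delta_l^j=\Phi(x_l^j,x_k^j)-\Phi(x_l^j,\tilde x_k^j),\qquad |\delta_l^j|\le\bar K\big(2|x_l^j|+|x_k^j|+|\tilde x_k^j|\big).
\]
Put $\delta_k^j=0$ and $\Delta^2=\sum_{j=i}^{M-1}h\|\delta^j\|^2$. Then $\Delta^2\le C(E^i+E_k^i+|x_k^i|^2)$. Optimality gives $\sum_lE_l^i\le\sum_l\tilde E_l^i$, and hence, by the Cauchy--Schwarz inequality,
\[
E_k^i\le\tilde E_k^i+2(\gamma E^i)^{1/2}\Delta+\frac\gamma N\Delta^2 .
\]
Because $E_k^i/N\le E^i$, the last term is at most $C(|x_k^i|^2+E^i)$. By Young's inequality the middle term is at most $\frac12E_k^i+C(|x_k^i|^2+E^i)$. This proves (b).
\end{proof}

A cheap control inequality at all times yields geometric decay; compare \cite{DGSW,EGPZ,HZ}. We apply this idea to a combination of the individual and the averaged cost.

\begin{lemma}\label{lem:decay}
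If $x^j\in B^N$ for all $j\le M-1$, then \eqref{rough} holds with $\kappa=1/(2C_1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cheap},
\[
E^{i+1}\le E^i-h\|x^i\|^2\le\Big(1-\frac h{C_0}\Big)E^i,\qquad
E_k^{i+1}\le E_k^i-h|x_k^i|^2\le\Big(1-\frac h{C_1}\Big)E_k^i+hE^i .
\]
As $C_1\ge2C_0$, the quantity $Z^i=E_k^i+C_1E^i$ satisfies $Z^{i+1}\le(1-h/C_1)Z^i$. Moreover $Z^0\le CD_k^2$. Thus $Z^i\le Ce^{-2\kappa ih}D_k^2$.

It remains to bound $|x_k^i|$. Let $n=\lceil1/h\rceil$. If $i<n$, put $j=0$. Otherwise, since $nh\ge1$, we can choose $j\in\{i-n+1,\dots,i\}$ with $|x_k^j|^2\le Z^{i-n+1}$. As $(n-1)h<1$, in both cases $(i-j)h<1$ and $|x_k^j|^2+Z^j\le Ce^{-2\kappa ih}D_k^2$. Finally, \eqref{dyn} and \eqref{lin} give
\[
|x_k^i-x_k^j|\le\sum_{m=j}^{i-1}h\big(\bar K|x_k^m|+\bar K\|x^m\|+|u_k^m|\big)\le C(Z^j)^{1/2}. \qedhere
\]
\end{proof}

\subsection{The confinement property}

For unbounded kernels, Lemma~\ref{lem:decay} becomes useful only once we know that all agents stay in a ball that is independent of $N$, $M$ and $h$.

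\begin{proposition}\label{prop:conf}
Assume {\rm(A3)} and let $R>0$. There is $R_1=R_1(R,\gamma,q,b,K)$ such that every optimal pair with $x^0\in B_R^N$ satisfies $x^i\in B_{R_1}^N$ for $0\le i\le M-1$.
\end{proposition}

In this subsection constants depend only on $R,\gamma,q,b,K$, and we may assume $M\ge2$. For a sequence $z=(z^i)$ we write $[z]=(\sum_{i=0}^{M-1}h|z^i|^2)^{1/2}$, so that $|z^i|\le h^{-1/2}[z]$ for $i\le M-1$. Let
\[
c_k=1+E_k^0,\qquad \theta=\frac q{q+2}\in(0,1).
\]
Lemma~\ref{lem:cheap}(a) with $B=B_R$ gives $\av c\le\bar c$ for a constant $\bar c\ge1$. After relabeling we have $c_1\le\bar c$, and we measure positions relative to agent $1$.

Put $\hat F_k(x)=\frac1N\sum_l\hat\Phi(x_k,x_l)$. Then $\hat F(0)=0$ and
\begin{equation}\label{Fhat}
|\hat F_k(x)-\hat F_k(x')|\le K\big(|x_k-x_k'|+\av{|x-x'|}\big),\qquad|\hat F_k(x)-\hat F_1(x)|\le K|x_k-x_1| .
\end{equation}
Define $v^i=u^i+\hat F(x^i)$, $y_k=x_k-x_1$, $w_k=v_k-v_1$ and
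\[
H_{kl}(y)=\phi(y_k-y_l)-\phi(-y_l),\qquad H_k(y)=\frac1N\sum_{l=1}^NH_{kl}(y).
\]
Since $\phi$ is odd, every solution of \eqref{dyn} satisfies
\begin{equation}\label{rel}
\av{x^{i+1}}=\av{x^i}+h\av{v^i},\qquad y_k^{i+1}=y_k^i-hH_k(y^i)+hw_k^i .
\end{equation}
From \eqref{Fhat}, $c_1\le\bar c$ and (A3) we obtain
\begin{equation}\label{basic}
[y_k]+[w_k]\le Cc_k^{1/2},\qquad|H_{kl}(y)|\le C(1+|y_k|+|y_l|)^q|y_k| .
\end{equation}

The next lemma shows that the distance of an agent from agent $1$ is controlled by its own cost. The only exception is a final phase in which the Euler scheme is unstable and this distance at least doubles in each step.

\begin{lemma}\label{lem:dich}
There are constants $h_1\in(0,1]$ and $C_*\ge1$ such that the following holds for $h\le h_1$. Let $\lambda_k=C_*c_k^{1/(q+2)}$. Let $\tau_k$ be the first index $i\le M-2$ with $|y_k^i|>\lambda_k$, and let $\tau_k=M-1$ if there is none. If $\tau_k<M-1$, then $hc_k^\theta\ge1/C$ and
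\[
|y_k^i|>\lambda_k,\qquad\sum_{j=\tau_k}^{i-1}h|y_k^j|^{q+1}\le C|y_k^i|\qquad\text{for }\tau_k\le i\le M-1 .
\]
\end{lemma}

\begin{proof}
For a given agent $k$ write
\[
r_i=|y_k^i|,\qquad\mu_i=1+\av{|y^i|^q},\qquad\Lambda_i=\frac1N\sum_{l=1}^N\big(1+|y_k^i-y_l^i|+|y_l^i|\big)^q .
\]
Then $r_i^q\le\Lambda_i\le C(r_i^q+\mu_i)$. By (A3), $H_k(y^i)\cdot y_k^i\ge b\Lambda_ir_i^2$ and $|H_k(y^i)|\le K\Lambda_ir_i$. In particular $|H_k(y^i)|\ge br_i^{q+1}$. Hence \eqref{rel} and \eqref{basic} give, for every $h\le1$,
\begin{equation}\label{always}
bhr_i^{q+1}\le r_{i+1}+r_i+h|w_k^i|\le C(c_k/h)^{1/2},\qquad i\le M-2 .
\end{equation}
If $h\Lambda_i\le b/K^2$, then $|y_k^i-hH_k(y^i)|^2\le(1-bh\Lambda_i)r_i^2$, and therefore
\begin{equation}\label{stable}
r_{i+1}\le r_i-\tfrac b2hr_i^{q+1}+h|w_k^i| .
\end{equation}
Fix $\omega\in(0,1]$ so small that \eqref{stable} holds whenever $hr_i^q\le\omega$ and $h\mu_i\le\omega$. Assume $h\le\omega$ and put $r_*=(\omega/h)^{1/q}\ge1$.

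\emph{Step 1: the cost of reaching a level.} Let $n\le M-2$ and suppose that $h\mu_i\le\omega$ for all $i<n$. We claim that
\begin{equation}\label{level}
\lambda:=\min\Big\{r_*,\max_{i\le n}r_i\Big\}\quad\text{satisfies}\quad\lambda^{q+2}\le Cc_k .
\end{equation}
This is clear if $\lambda\le4R$. Otherwise $r_0\le2R<\lambda/2$. Let $m\le n$ be the first index with $r_m\ge\lambda$, and let $j$ be the last index before $m$ with $r_j\le\lambda/2$. Inequality \eqref{stable} holds for all $i<m$. With $\beta=\frac b2(\lambda/2)^{q+1}$ and the inequality $t-\beta\le t^2/(4\beta)$ we get
\[
\frac\lambda2\le r_m-r_j\le h|w_k^j|+\sum_{j<i<m}h\big(|w_k^i|-\beta\big)\le C(hc_k)^{1/2}+Cc_k\lambda^{-q-1}.
\]
Thus $\lambda^2/h\le Cc_k$ or $\lambda^{q+2}\le Cc_k$. Since $h\lambda^q\le1$, both alternatives give \eqref{level}.

\emph{Step 2: the hypothesis of Step 1 propagates.} Let $n$ be as in Step 1. If $r_n\le r_*$, then $hr_n^q\le Chc_k$ by \eqref{level}. If $r_n>r_*$, then \eqref{level} gives $hc_k\ge h^{-2/q}/C$, and \eqref{always} yields
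\[
hr_n^q\le hr_n^{q+1}\le Cc_k(hc_k)^{-1/2}\le Ch^{1/q}c_k .
\]
Averaging over $k$, we find $h\mu_n\le C(h+h^{1/q})$. Choose $h_1\le\omega$ such that the right-hand side is at most $\omega$ for $h\le h_1$. The hypothesis is empty for $n=0$. By induction, \eqref{level} holds with $n=M-2$ for every agent.

\emph{Step 3: the unstable phase.} Take $C_*^{q+2}$ larger than the constant in \eqref{level}, and suppose $\tau_k<M-1$. Then the minimum in \eqref{level} with $n=M-2$ must be $r_*$. Hence $hc_k^\theta\ge1/C$, with $C$ independent of $C_*$. For each $i\le M-2$ with $r_i>\lambda_k$ we have $hr_i^q\ge C_*^qhc_k^\theta$ and
\[
\frac{r_i+h|w_k^i|}{hr_i^{q+1}}\le\frac1{C_*^q\,hc_k^\theta}+\frac C{C_*^{q+1}(hc_k^\theta)^{1/2}} .
\]
Fix $C_*$ so large that the right-hand side is at most $b/2$ and $C_*^qhc_k^\theta\ge4/b$. Then \eqref{always} gives
\[
r_{i+1}\ge\tfrac b2hr_i^{q+1}\ge2r_i .
\]
By induction this holds for all $\tau_k\le i\le M-2$. Consequently $\sum_{j=\tau_k}^{i-1}hr_j^{q+1}\le\frac2b\sum_{j=\tau_k}^{i-1}r_{j+1}\le\frac4br_i$ for $\tau_k\le i\le M-1$.
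\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conf}]
We show that no agent has a large cost, by steering all expensive agents towards agent $1$ at once. For $\Theta\ge\bar c$ let
\[
S=\{k:c_k>\Theta\},\qquad\Sigma=\frac1N\sum_{k\in S}c_k\le\bar c,\qquad\vartheta=\max\{\Theta^{\theta-1},\Theta^{-1/2}\}\le1 .
\]
Then $1\notin S$ and $|S|/N\le\Sigma/\Theta$. Until $\Theta$ is fixed, the constants $C$ do not depend on it. We first assume $h\le h_2$, where $h_2\le h_1$ depends on $\Theta$. By Lemma~\ref{lem:dich}, the set $S'=\{k:\tau_k<M-1\}$ is contained in $S$ if $h_2$ is small.

\emph{Step 1: the competitor.} Let $l\notin S$, $k\in S$ and $i\le M-2$. Then $|y_l^i|\le\lambda_l\le\lambda_k$ and $\lambda_k\ge1$, so \eqref{basic} gives
\begin{equation}\label{tidal}
|H_{lk}(y^i)|\le Cc_k^\theta|y_l^i|\quad\text{if }i<\tau_k,\qquad|H_{lk}(y^i)|\le C|y_k^i|^{q+1}\quad\text{if }i\ge\tau_k .
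\end{equation}
Forces of the first kind will be replaced by controls. Forces of the second kind will be dropped, which displaces agent $l$ by
\[
e_l^i=\frac1N\sum_{k\in S'}\ \sum_{\tau_k\le j<i}hH_{lk}(y^j),\qquad0\le i\le M-1 .
\]
By \eqref{tidal} and Lemma~\ref{lem:dich}, $\bar e^{\,i}:=\max_{l\notin S}|e_l^i|\le\frac CN\sum_{k\in S'}|y_k^i|$. For $k\in S'$ we have $c_k^{-1/2}\le Ch^{1/2+1/q}$. Therefore
\[
[\bar e]\le\frac CN\sum_{k\in S'}c_k^{1/2}\le Ch^{1/2+1/q}\,\Sigma .
\]
After decreasing $h_2$ we obtain
\begin{equation}\label{esmall}
[\bar e]\le\Sigma/\Theta,\qquad\bar e^{\,i}\le1 .
\end{equation}
For $i\le M-1$ define
\[
\tilde y_l^i=y_l^i+e_l^i\ \ (l\notin S),\qquad\tilde y_k^i=(1-h)^iy_k^0\ \ (k\in S),\qquad\tilde x^i=\tilde y^i-\av{\tilde y^i}+\av{x^i}.
\]
Since $H_{1k}(y^j)=0$, we have $\tilde y_1=0$ and thus $\tilde y_k=\tilde x_k-\tilde x_1$. Also $\tilde x^0=x^0$. Let $\tilde u^i$, $i\le M-2$, be the controls that generate this path, and let $\tilde u^{M-1}=0=u^{M-1}$. Define $\tilde v,\tilde w$ in the same way as $v,w$. In Steps 2 and 3, the norms $[\,\cdot\,]$ of all control variables are taken over $i\le M-2$. For these indices
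\begin{equation}\label{ytilde}
\max_k|\tilde y_k^i|\le C\Theta^{1/(q+2)},\qquad\av{|\tilde y^i|^q}\le C\av{c^\theta}\le C .
\end{equation}

\emph{Step 2: the relative controls.} Let $\Delta_k=[\tilde y_k-y_k]+[\tilde w_k-w_k]$. For $l\notin S$, equation \eqref{rel} and the definition of $e_l$ give
\[
\tilde w_l^i-w_l^i=\frac1N\sum_{k\notin S}\big(H_{lk}(\tilde y^i)-H_{lk}(y^i)\big)+\frac1N\sum_{k\in S}H_{lk}(\tilde y^i)-\frac1N\sum_{k\in S,\ \tau_k>i}H_{lk}(y^i).
\]
By (A3), \eqref{basic}, \eqref{tidal} and \eqref{ytilde}, the three terms are bounded, respectively, by
\[
C\Theta^\theta\bar e^{\,i},\qquad C\frac{|S|}N\Theta^\theta\big(|y_l^i|+\bar e^{\,i}\big),\qquad\frac CN\sum_{k\in S}c_k^\theta\,|y_l^i| .
\]
Their sum is at most $C\Theta^\theta\bar e^{\,i}+C\Theta^{\theta-1}\Sigma|y_l^i|$. With \eqref{basic} and \eqref{esmall} this yields
\begin{equation}\label{good}
\Delta_l\le C\vartheta\Sigma\,c_l^{1/2},\qquad l\notin S .
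\end{equation}
For $k\in S$ we have $\tilde w_k^i=-\tilde y_k^i+H_k(\tilde y^i)$ and $|\tilde y_k^i|\le2R(1-h)^i$. By \eqref{basic} and the second bound in \eqref{ytilde}, $|H_k(\tilde y^i)|\le C|\tilde y_k^i|$. Hence
\begin{equation}\label{bad}
[\tilde y_k]+[\tilde w_k]\le C,\qquad\Delta_k\le Cc_k^{1/2}\le C\vartheta c_k,\qquad k\in S .
\end{equation}
Together, \eqref{good} and \eqref{bad} give $\av\Delta\le C\vartheta\Sigma$.

\emph{Step 3: comparison of the costs.} The paths $\tilde x$ and $x$ have the same mean, so $\av{\tilde v^i}=\av{v^i}$ for $i\le M-2$ by \eqref{rel}. Thus
\[
\tilde x-x=(\tilde y-y)-\av{\tilde y-y},\qquad\tilde v-v=(\tilde w-w)-\av{\tilde w-w}.
\]
Using \eqref{Fhat} and Minkowski's inequality, we find for $l\notin S$
\[
[\tilde x_l-x_l]+[\tilde u_l-u_l]\le C(\Delta_l+\av\Delta)\le C\vartheta\Sigma\,c_l^{1/2}.
\]
As $\vartheta\Sigma\le\bar c$, it follows that $\tilde c_l-c_l\le C\vartheta\Sigma\,c_l$. In particular $\tilde c_1\le C$. For $k\in S$ we have $\tilde x_k=\tilde x_1+\tilde y_k$ and $|\tilde u_k^i|\le|\tilde u_1^i|+|\tilde w_k^i|+K|\tilde y_k^i|$, so $\tilde c_k\le C$ by \eqref{bad}. Optimality now gives
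\[
0\le\av{\tilde c-c}\le C\vartheta\Sigma+C\frac{|S|}N-\Sigma\le(C\vartheta-1)\Sigma .
\]
Fix $\Theta$ such that $C\vartheta<1$. This also fixes $h_2$, and it shows that $S=\emptyset$ for $h\le h_2$.

\emph{Step 4: large steps.} For $h_2<h\le1$, inequality \eqref{always} gives $|y_k^i|\le Cc_k^{1/(2q+2)}\le Cc_k^{1/(q+2)}$ for all $k$ and $i\le M-2$. After enlarging $C_*$ we therefore have $\tau_k=M-1$ for all $k$. Then $S'=\emptyset$ and $e=0$, so Steps 1--3 apply without any smallness of $h$. They give $S=\emptyset$ for a possibly larger constant $\Theta$.

\emph{Step 5: conclusion.} For all $h\le1$ we now have $c_k\le C$, and $|y_k^i|\le C$ for $i\le M-2$. By \eqref{rel},
\[
|\av{x^{i+1}}|^2\le|\av{x^i}|^2+h\|x^i\|^2+2h\|v^i\|^2 .
\]
Summation shows that $|\av{x^i}|\le C$. Hence $x_k^i=y_k^i-\av{y^i}+\av{x^i}$ is bounded for $i\le M-2$. One more step of \eqref{dyn}, with $h|u_k^{M-2}|\le Cc_k^{1/2}$, bounds $x_k^{M-1}$.
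\end{proof}

\subsection{The optimality system}

Define $(\mathcal Az)_k=z_k-hp(z_k-\av z)$ and $G_k(x)=\frac1N\sum_l\Psi(x_k,x_l)$, so that $x+hF(x)=\mathcal Ax+hG(x)$. The symmetric operator $\mathcal A$ acts as multiplication by $1$ on the subspace $X_0$ of vectors with equal components, and by $1-hp$ on the subspace $X_1$ of vectors with mean zero. For each agent $k$ we use the norm
\[
|z|_k=|z_k|+\av{|z|}.
\]
In this norm the projections of $X_0\oplus X_1$ onto its two summands have norm at most $3$, for every $N$.

\begin{lemma}\label{lem:opt}
Assume {\rm(A1)} and $x^i\in B_{R_1}^N$ for $i\le M-1$. Put $\ell_i=L_{R_1+1}\max_l|x_l^i|^\alpha$. Then
\begin{equation}\label{system}
\begin{aligned}
x^{i+1}&=\mathcal Ax^i+hu^i+hf^i,&&0\le i\le M-1,\\
u^{i-1}&=\mathcal Au^i-\tfrac h\gamma x^i+hg^i,&&1\le i\le M-1,\qquad u^{M-1}=0,
\end{aligned}
\end{equation}
where, with $g^0=0$, we have $|f^i|_k\le3\ell_i|x^i|_k$ and $|g^i|_k\le3\ell_i|u^i|_k$ for all $k$.
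\end{lemma}

\begin{proof}
We have $f^i=G(x^i)$. Since $\Psi(0,0)=0$, (A1) gives $|f_k^i|\le\ell_i|x^i|_k$.

Let the second equation in \eqref{system} define $g^i$ for $1\le i\le M-1$. Replace the single position $x_k^i$ by $x_k^i+\zeta$ and keep all other positions. Among the controls, only $u_k^{i-1}$ and $u^i=(x^{i+1}-\mathcal Ax^i)/h-G(x^i)$ change. As $\zeta\to0$, the value $G_k(x^i)$ changes by at most $(\ell_i+o(1))|\zeta|$; here we use that $\Psi$ vanishes on the diagonal. For $l\neq k$, the value $G_l(x^i)$ changes by at most $(\ell_i+o(1))|\zeta|/N$. By the symmetry of $\mathcal A$,
\begin{align*}
0\le N(\tilde J-J)&\le2\zeta\cdot\big(hx_k^i+\gamma u_k^{i-1}-\gamma(\mathcal Au^i)_k\big)+2\gamma h\ell_i|\zeta|\,|u^i|_k+o(|\zeta|)\\
&=2\gamma h\big(\zeta\cdot g_k^i+\ell_i|\zeta|\,|u^i|_k\big)+o(|\zeta|).
\end{align*}
Hence $|g_k^i|\le\ell_i|u^i|_k$. Averaging over the agents gives $\av{|f^i|}\le2\ell_i\av{|x^i|}$ and $\av{|g^i|}\le2\ell_i\av{|u^i|}$, and the lemma follows.
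\end{proof}

We decouple \eqref{system} by a Riccati transformation. This is a classical tool in turnpike theory, see \cite{AK,TZ}. We need it in the norms $|\cdot|_k$ and with constants independent of $h$.

\begin{lemma}\label{lem:lin}
There is $C=C(p,\gamma)$ such that $e^{-Ch}\le\rho_h\le e^{-h/C}$ and the following holds. Let $(x,u,f,g)$ be any solution of \eqref{system} with $g^0=0$, fix $k$, and put
\[
\Gamma_i=\sum_{j=0}^{M-1}h\rho_h^{|i-j|}\big(|f^j|_k+|g^j|_k\big).
\]
Then for $0\le i\le M-1$
\begin{equation}\label{upper}
|x^i|_k+|u^i|_k\le C\rho_h^{\,i}|x^0|_k+C\Gamma_i .
\end{equation}
If $x^0$ belongs to $X_0$ or $X_1$, and $a$ is the corresponding eigenvalue of $\mathcal A$, then also
\begin{equation}\label{lower}
|x_k^i|\ge\rho(a)^i|x_k^0|-C\Gamma_i .
\end{equation}
\end{lemma}

\begin{proof}
Let $a\in\{1,1-hp\}$, and let $s$ be the positive solution of
\[
s=\frac h\gamma+\frac{a^2s}{1+hs},\qquad\text{equivalently}\qquad s^2+\Big(\frac{1-a^2}h-\frac h\gamma\Big)s=\frac1\gamma .
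\]
The coefficient in parentheses is bounded for $h\le1$, so $1/C\le s\le C$. The equation implies
\[
\frac{a^2}{1+hs}=1-\frac h{\gamma s},\qquad(1+hs)+\frac{a^2}{1+hs}=1+a^2+\frac{h^2}\gamma .
\]
Hence $|a|/(1+hs)$ solves \eqref{root}, and its square is at most $1-h/(\gamma s)$. Thus $\rho(a)=|a|/(1+hs)\le e^{-h/C}$. The case $a=1$ also gives $\rho_h\ge e^{-Ch}$.

Define $s_M=0$ and, for $0\le i\le M-1$,
\[
s_i=\frac h\gamma+\frac{a^2s_{i+1}}{1+hs_{i+1}},\qquad a_i=\frac a{1+hs_{i+1}} .
\]
By backward induction $0\le s_i\le s$ and
\[
s-s_i=\frac{a^2(s-s_{i+1})}{(1+hs)(1+hs_{i+1})}\le\Big(1-\frac h{\gamma s}\Big)(s-s_{i+1}).
\]
Therefore $\sum_ih(s-s_i)\le\gamma s^2$. Since $\rho(a)\le|a_i|\le\rho(a)e^{h(s-s_{i+1})}$, we obtain
\begin{equation}\label{prod}
\rho(a)^{i-j}\le|a_j\cdots a_{i-1}|\le e^{\gamma s^2}\rho(a)^{i-j},\qquad0\le j\le i\le M,
\end{equation}
where empty products and zeroth powers equal $1$.

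Now project \eqref{system} onto $X_0$ or $X_1$, so that $\mathcal A$ becomes $a$, and keep the same letters for the projected quantities. Put $z^i=u^{i-1}+s_ix^i$ for $1\le i\le M$. Then $z^M=0$. Using $s_i-h/\gamma=aa_is_{i+1}$ and $a-ha_is_{i+1}=a_i$, we find
\[
x^{i+1}=a_ix^i+\frac h{1+hs_{i+1}}(z^{i+1}+f^i),\qquad z^i=a_iz^{i+1}+h(g^i-a_is_{i+1}f^i).
\]
The second recursion and \eqref{prod} give $|z^n|_k\le C\sum_{j=n}^{M-1}h\rho_h^{j-n}(|f^j|_k+|g^j|_k)$. We insert this into the first recursion and use
\[
\sum_{n=1}^{\min\{i,j\}}h\rho_h^{i+j-2n}\le\frac h{1-\rho_h^2}\,\rho_h^{|i-j|}\le C\rho_h^{|i-j|}.
\]
This yields
\[
|x^i-a_0\cdots a_{i-1}x^0|_k\le C\sum_{n=1}^ih\rho_h^{i-n}\big(|z^n|_k+|f^{n-1}|_k\big)\le C\Gamma_i,\qquad0\le i\le M .
\]
Finally $u^i=z^{i+1}-s_{i+1}x^{i+1}$ and $\Gamma_{i+1}\le\Gamma_i/\rho_h\le C\Gamma_i$. Adding the two projections and using \eqref{prod}, we obtain \eqref{upper} and \eqref{lower}.
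\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{sec:proof}

\begin{proof}
(i) This is Lemma~\ref{lem:decay} with $B=\R^d$ and $\bar K=K$.

(ii) Let $x^0\in B_R^N$. There is a constant $R_1$ with $x^i\in B_{R_1}^N$ for $i\le M-1$. Under (A2) this follows from (i), and under (A3) it is Proposition~\ref{prop:conf}. By (A1), $\Phi$ is Lipschitz on $B_{R_1}\times B_{R_1}$. It vanishes on the diagonal, so \eqref{lin} holds with $B=B_{R_1}$. Fix $k$ and put $Y_j=|x^j|_k+|u^j|_k$. Lemma~\ref{lem:decay}, applied to all agents, gives
\begin{equation}\label{input}
\ell_j\le Ce^{-\alpha\kappa jh},\qquad\sum_{j=0}^{M-1}hY_j^2\le C(E_k^0+E^0)\le CD_k^2 .
\end{equation}
We combine Lemma~\ref{lem:opt} with \eqref{upper} and use $\rho_h^{|i-j|}\le\rho_h^{i-j}$. For a constant $C_2$ this gives
\[
\rho_h^{-i}Y_i\le CD_k+C_2\sum_{j=0}^{M-1}he^{-\alpha\kappa jh}\rho_h^{-j}Y_j .
\]
Choose $t_*$, independent of $h\le1$, such that $C_2\sum_{jh>t_*}he^{-\alpha\kappa jh}\le\frac12$. For $jh\le t_*$ we have $\rho_h^{-j}\le e^{Ct_*}$. By \eqref{input} and the Cauchy--Schwarz inequality, these indices contribute at most $CD_k$ to the sum. Hence
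\[
\max_{i\le M-1}\rho_h^{-i}Y_i\le CD_k+\tfrac12\max_{i\le M-1}\rho_h^{-i}Y_i .
\]
The maximum is finite, and \eqref{main} follows.

(iii) Choose one of the subspaces $X_0$, $X_1$ whose eigenvalue $a$ satisfies $\rho(a)=\rho_h$. Both subspaces are nontrivial for $N\ge2$. Take $x^0$ in the chosen one with $\varepsilon=\max_l|x_l^0|\in(0,1]$, and let $|x_k^0|=\varepsilon$. By (ii) with $R=1$ and Lemma~\ref{lem:opt}, $|f^j|_k+|g^j|_k\le C(\varepsilon\rho_h^{\,j})^{1+\alpha}$. Therefore
\[
\Gamma_i\le C\varepsilon^{1+\alpha}\rho_h^{\,i}\sum_{j\ge0}h\rho_h^{\alpha j}\le C\varepsilon^{1+\alpha}\rho_h^{\,i}.
\]
Now \eqref{lower} gives $|x_k^i|\ge(1-C\varepsilon^\alpha)\varepsilon\rho_h^{\,i}$, with $C$ independent of $M$. It remains to take $\varepsilon\le R$ with $C\varepsilon^\alpha\le\frac12$.
\end{proof}

\section{The turnpike property in the limit $h\to0^+$}\label{sec4}

For $a\ne0$, equation \eqref{root} reads $\rho+1/\rho=|a|+(1+h^2/\gamma)/|a|$. Hence $\rho(a)>\rho(1)$ if and only if $1<|a|<1+h^2/\gamma$. It follows that
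\begin{equation}\label{rate}
\rho_h=\rho(1)=\exp\Big(-2\operatorname{arsinh}\frac h{2\sqrt\gamma}\Big)
\end{equation}
if $0\le hp\le2$, and also if $p<0$ and $h\le\gamma|p|$. For every kernel, \eqref{rate} thus holds for all small $h$, and $-h^{-1}\log\rho_h\to\gamma^{-1/2}$. Since the constant in \eqref{main} does not depend on $h$, the estimate passes to continuous time.

\begin{corollary}\label{cor}
Assume {\rm(A1)} and one of {\rm(A2)}, {\rm(A3)}, and let $R>0$. There is $C$, independent of $N$ and $T$, such that for $x^0\in B_R^N$ the problem \eqref{ode}--\eqref{costc} with $L^2$ controls has an optimal pair satisfying
\[
|\psi_k(t)-\bar\psi|+|u_k(t)|\le Ce^{-t/\sqrt\gamma}D_k,\qquad1\le k\le N,\quad0\le t\le T .
\]
If in addition $\Phi$ has a locally Lipschitz derivative, every optimal pair satisfies this estimate, for the continuous representative of $u$.
\end{corollary}

\begin{proof}
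The problem amounts to minimizing $I(x)=\int_0^T(\|x\|^2+\gamma\|\dot x-F(x)\|^2)\,dt$ over $H^1$ paths with $x(0)=x^0$. The functional $I$ is continuous on $H^1$. Take discrete optimal pairs with $h=T/M$ and $M\to\infty$. Interpolate states and controls linearly, and extend them as constants to the last step. By \eqref{main} and Lemma~\ref{lem:opt}, these functions are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to a pair $(x,u)$ with $\dot x=F(x)+u$, and the discrete optimal values converge to $I(x)$ along it. This pair satisfies the estimate by \eqref{main} and \eqref{rate}. For any $C^1$ path $\tilde x$ starting at $x^0$, the discrete cost of the samples $\tilde x(ih)$ tends to $I(\tilde x)$. Thus $I(x)\le I(\tilde x)$, and $x$ is optimal by density.

Now let $D\Phi$ be locally Lipschitz and let $x$ be any minimizer. For small $t_1>0$ we have $x(t_1)\in B_{R+1}^N$. Replace $x$ on $[t_1,T]$ by the optimal path from $x(t_1)$ constructed above. The result is again a minimizer of $I$. Both minimizers solve the Euler--Lagrange system
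\[
\dot x=F(x)+u,\qquad\dot u=x/\gamma-DF(x)^{\top}u,
\]
whose right-hand side is locally Lipschitz. They agree on $[0,t_1]$ and hence everywhere. Letting $t_1\to0$ gives the estimate, with the constant that belongs to $R+1$.
\end{proof}

\section{Examples}\label{sec5}

\paragraph{Example 1: Power-law kernels.}
Let $P(x,y)=\sum_j\beta_j|x-y|^{q_j}$ be a finite sum with distinct exponents $q_j\ge0$. Suppose that the largest exponent $q$ is positive and has a positive coefficient. The other coefficients are arbitrary, so short-range repulsion is allowed. The map $z\mapsto|z|^{q_j}z$ has Lipschitz constant at most $(q_j+1)r^{q_j}$ on $B_r$, which gives (A1). Moreover
\begin{align*}
(|z|^qz-|z'|^qz')\cdot(z-z')&=\tfrac12(|z|^q+|z'|^q)|z-z'|^2+\tfrac12(|z|^q-|z'|^q)(|z|^2-|z'|^2)\\
&\ge\tfrac12(|z|^q+|z'|^q)|z-z'|^2 .
\end{align*}
Hence (A3) holds with $\phi(z)=Lz+\sum_j\beta_j|z|^{q_j}z$ and $\hat\Phi(\xi,\eta)=L(\xi-\eta)$, if $L$ is large enough to absorb the lower-order terms.

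In particular, Theorem~\ref{thm}(ii) and (iii) apply to the two kernels simulated in \cite{GHLS}, for which $p=0$. With the values $\gamma=0.1$ and $h=0.01$ used there, \eqref{rate} gives a rate of about $3.16$ per unit time. This agrees with the numerical observation in \cite{GHLS} that the cheap control with decay parameter $3$ is close to the optimal control.

\paragraph{Example 2: Failure without a growth condition.}
Let $d=1$, $\bar\psi=0$ and $P(x,y)=y^2$. Like $|x-y|^2$, this kernel is smooth, nonnegative and of quadratic growth, and it satisfies (A1). Here, however, a remote agent exerts a cubic force on the others at only quadratic cost to itself.

\begin{proposition}
For this kernel fix $\gamma>0$, $h\in(0,1]$ and $M=3$. There are no $R,C>0$ such that \eqref{main} holds for all $N$, all $x^0\in B_R^N$ and all optimal pairs.
\end{proposition}

\begin{proof}
Suppose that there are, and let $x_k^0=\varepsilon$ for all $k$, with $\varepsilon>0$ small. Below, the constants in $O(\cdot)$ are independent of $N$, $\varepsilon$ and $z$. For $i\le2$, all states and controls of an optimal pair are $O(\varepsilon)$. Put $m_i=\av{x^i}$ and $\nu_i=\av{u^i}$. By Lemma~\ref{lem:opt} with $\alpha=1$, the relations
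\[
\nu_1=-\tfrac h\gamma m_2,\qquad m_2=m_1+h\nu_1,\qquad\nu_0=\nu_1-\tfrac h\gamma m_1,\qquad m_1=\varepsilon+h\nu_0
\]
hold up to errors $O(\varepsilon^2)$. They show in turn that $m_2$, $m_1$, $\nu_0$ and $\varepsilon$ are $O(|\nu_1|+\varepsilon^2)$. We can therefore fix $\varepsilon$ so small that $|\nu_1|$ has a positive lower bound independent of $N$.

Replace the position $x_1^1$ by a number $z$ with $|z|\ge1$ and the sign of $\nu_1$, and keep all other positions. The new states and controls of agent $1$ are $O(|z|)$. For $l\ne1$ only the control $u_l^1$ changes, namely by $-(z^3+O(z^2))/N$. Hence
\[
N(\tilde J-J)=-2\gamma h|\nu_1|\,|z|^3+O\big(z^2+z^6/N\big).
\]
This is negative if first $|z|$ and then $N$ is chosen large, which contradicts optimality.
\end{proof}

Thus the agent-wise estimate cannot be deduced from the behavior of the kernel near the target alone, however small the initial data are.

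\section{Conclusion}

For the problem of \cite{GHLS}, the averaged $1/t$ estimate has been replaced by an exponential estimate for every agent, with the optimal rate. It holds under (A1) for bounded kernels and for kernels with polynomial attraction. For initial positions in a fixed ball it is uniform in the number of agents, the horizon and the step size $h\le1$. The main new steps are the cheap control condition for a single agent and the confinement of optimal trajectories despite the instability of the Euler scheme. Both use that every agent carries its own unconstrained control. Problems with control constraints or with only a few controlled agents, as well as second-order models, are not covered. We have also not determined how the best constant in \eqref{main} grows with $R$.

\end{document}
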